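# Beyond the saddle point: Sampling finite-temperature optimal transport in amortized Õ(N²) time

Claude

*Autonomous unpublished manuscript*

Statistical physics turns an optimal-transport (OT) problem into a Gibbs ensemble of transport plans. In practice this ensemble is replaced by its saddle point, because its averages and its partition function are expensive to compute. In this paper, we show that the ensemble itself can be simulated at nearly the cost of writing down a square plan. We consider balanced and variable-mass problems on $N$ points, with arbitrary costs, positive masses or penalties, and any positive temperature. We take the saddle point as input and count operations on real numbers. Our first contribution is a Poincaré inequality with an absolute constant and a small additive error. It holds for all but $\tilde O(N)$ entries of the plan when the constraints are imposed by quadratic penalties, however stiff. Our second contribution is an algorithm built on it. After $\tilde O(N^{5/2})$ operations of preparation, each plan costs $\tilde O(N^2)$ operations. The plans are within total variation $\epsilon$ of the exact Gibbs law and are pairwise nearly independent. The logarithm of the partition function is obtained within $\epsilon$ in $\tilde O(N^3/\epsilon^2)$ operations. None of these bounds depends on the costs or on the temperature.

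## I. INTRODUCTION

Optimal transport compares two distributions of mass by finding the cheapest way to move one onto the other [1]. Koehl, Delarue, and Orland proposed to treat the transport plans as the states of a physical system, first for balanced problems [2] and then for problems with variable masses [3]. The resulting free energy decreases to the OT cost as the system is cooled. They judged the exact free energy to be of little practical use, since it could not be evaluated, and developed a mean-field substitute. Here we ask how much it costs to work with the exact system.

### A. The Gibbs ensemble of transport plans

Consider two sets of $N_1$ and $N_2$ points and a cost matrix $C$, and put $N=N_1+N_2+2$. A variable-mass plan is a non-negative matrix $G$ of total mass 1. Its row sums $m_1$ and column sums $m_2$ are free, and its energy is

$$U(G)=\sum_{kl}C(k,l)G(k,l)+\sum_k\alpha_1(k)m_1^2(k)+\sum_l\alpha_2(l)m_2^2(l),\tag{1}$$

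with $\alpha_1,\alpha_2>0$. At inverse temperature $\beta>0$, the Gibbs law $P_\beta$ has density $e^{-\beta U}/Z_\beta$, where

$$Z_\beta=\int_{G\ge0}e^{-\beta U(G)}\,\delta\Big(\sum_{kl}G(k,l)-1\Big)\,dG.\tag{2}$$

In the balanced problem, $m_1$ and $m_2$ are fixed positive vectors with equal totals. The penalties are dropped, and the integral runs over $(N_1-1)(N_2-1)$ free entries.

### B. The saddle point approximation

The saddle point replaces the entries of $G$ by independent variables that satisfy the constraints on average. This is also the maximum-entropy method of Barvinok and Hartigan [4]. With a determinant correction, it gives the volume of a transportation polytope within a factor $e^{O(N)}$ [5]. For well-behaved ("tame") margins, it also describes typical plans [6].

In general, the saddle point can be far from the Gibbs mean. Take a balanced $n\times n$ problem with unit margins. Let the cost be 0 on the diagonal and $\gamma$ on one cyclic shift $\Pi$, and let it tend to infinity elsewhere. The plans reduce to

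$$G=(1-t)I+t\Pi,\qquad 0<t<1,\tag{3}$$

with density proportional to $e^{-\beta\gamma nt}$. For large $\beta\gamma$, the mean of $t$ is about $1/(\beta\gamma n)$. The saddle point gives about $1/(\beta\gamma)$.

### C. Sampling algorithms

The alternative is to sample the ensemble. Table I lists the guarantees of general polytope samplers on a square problem, for which both the dimension and the number of facets are of order $N^2$.

TABLE I. Iterations per sample from a warm start, up to logarithms. Every iteration updates all entries, and so costs at least of order $N^2$. The first two rows refer to the uniform law.

| Method | Iterations |
|---|---|
| Dikin walks [7,8] | $N^4$ |
| Riemannian Hamiltonian Monte Carlo [9,10] | $N^{10/3}$ |
| Proximal sampler of Gu, Shi, Tian, and Yang [11] | About the log-barrier Poincaré constant |
| This paper | $1$, at cost $\tilde O(N^2)$ |

For the volume, Refs. [9,10] need $\tilde O(N^{10/3}/\epsilon^2)$ iterations.

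The closest earlier work is Ref. [11], which builds on the proximal samplers of Refs. [12,13]. The constant that governs it compares the variance of a function $F$ with the average of

$$|\nabla F|_x^2=\sum_a x_a^2\,(\partial_aF)^2,\tag{4}$$

where the $x_a$ are the entries. In example (3) with $\gamma=0$, the average diagonal entry has variance $1/12$, while $|\nabla F|_x^2\le1/n$. The constant can therefore be of order $N$ or more. Thus none of the earlier bounds in Table I is below $N^3$ operations per plan in the worst case.

In optimization, the number of iterations can be made to depend on the number of points instead of the number of entries [14], and dense transport problems can be solved in nearly linear time [15]. We look for similar gains in sampling.

### D. Our contribution

We show that the slow directions of the ensemble are carried by a computable set of $\tilde O(N)$ entries, which we call a backbone. The other entries satisfy a Poincaré inequality with an absolute constant, up to a small additive error. They need only a polylogarithmic number of updates. The backbone needs $\tilde O(N)$ updates, but each of these costs only $\tilde O(N)$.

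The inequality is related to a theorem of Klartag [16] on log-concave measures on a cube whose potential has bounded pure second derivatives. Conservation of mass destroys that hypothesis. The main new step recovers a substitute from the short cycles of the network, without any assumption on the data. We also use bundles of spanners [17], Gaussian annealing [18], and the practice of updating one replica with information from the others [19].

Section II states the results, and Sec. III gives the algorithms. Section IV applies them to samples, mean plans, and free energies. The remaining proofs are in the Appendixes.

## II. THE TRANSPORT ENSEMBLE AS A NETWORK

Throughout, $K$ denotes an absolute constant that may change from line to line. Gibbs averages are written $\langle\cdot\rangle$, and total variation distance is written TV. For a small accuracy parameter $\delta$, we put $\ell=\ln(N/\delta)$. An operation is an arithmetic operation, a comparison, a square root, an exponential, a logarithm, or a uniform or Gaussian draw. Operation counts are expectations.

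### A. Walls and springs

A *network* is a connected directed multigraph without loops on $N$ nodes, with incidence matrix $A$ and supply vector $b$. A *flow* is a vector $x$, indexed by the arcs, with $Ax=b$. There are two kinds of arcs:

- A *wall* $a$ has a cost $c_a>0$ and requires $x_a>0$.
- A *spring* $a$ has a center $o_a$ and a width $\sigma_a>0$.

The energy of a flow is

$$V(x)=\sum_{\rm walls}c_ax_a+\sum_{\rm springs}\frac{(x_a-o_a)^2}{2\sigma_a^2}.\tag{5}$$

We assume that some flow is positive on all walls. The Gibbs law $P$ has density $e^{-V}/Z$ on such flows, in the coordinates outside any spanning tree. We call the network *soft* if its springs alone connect all nodes.

A balanced problem is a network with one wall $k\to l$ of cost $\beta C(k,l)$ for each entry. For the variable-mass problem, add a source joined to each $k$ and a sink joined to each $l$. These new arcs are springs with center 0 and $\sigma^{-2}=2\beta\alpha$, and one unit of mass passes from source to sink. Adding a constant to $C$ makes all costs positive and changes $Z_\beta$ by a known factor.

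The *saddle point* $z$ is the flow that minimizes $V(x)-\sum_{\rm walls}\ln x_a$. It solves Eqs. (33) of Ref. [3] with $\phi(t)$ replaced by $1/t$. This is the form that those equations take when the redundant bound $G(k,l)\le1$ is omitted. Finding $z$ is a convex flow problem, of the kind treated in Ref. [20].

**Theorem 1.** Consider any balanced or variable-mass problem as in Sec. I A, and suppose that $z$ is given. For $0<\epsilon<1/2$, there are randomized algorithms with the following guarantees.

(a) For any $M\ge1$, $\tilde O(N^{5/2}+MN^2)$ operations produce plans $G_1,\dots,G_M$. Each has a law within TV $\epsilon$ of $P_\beta$. For $i\ne j$ and all measurable sets $S,S'$,

$$|\Pr(G_i\in S,\;G_j\in S')-P_\beta(S)P_\beta(S')|\le\epsilon.$$

(b) With probability at least $3/4$, $\tilde O(N^{5/2}+N^2/\epsilon^2)$ operations give every entry of $\langle G\rangle$ within a factor $1\pm\epsilon$.

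(c) With probability at least $3/4$, $\tilde O(N^3/\epsilon^2)$ operations give $\ln Z_\beta$ within $\pm\epsilon$.

Here $\tilde O$ hides only a fixed power of $\ln(NM/\epsilon)$, with $M=1$ in (b) and (c). The same holds for the wall values and the partition function of any network with at most $N^2$ walls and $N$ springs.

The proof is given in Sec. IV. The rest of this section states its ingredients.

### B. The backbone

Write $\bar x_a=\langle x_a\rangle$. The *length* of a set of walls is the sum of $1/\bar x_a$ over the set. Paths ignore the orientation of arcs, and a circulation is a vector $w$ with $Aw=0$. The first property says that disjoint short cycles are unlikely to be nearly blocked at the same time.

**Property 1.** In any network, let $w_1,\dots,w_p$ be nonzero circulations with entries in $\{0,\pm1\}$. Suppose that their supports are disjoint sets of walls, each of length at most $D$. Then $|c\cdot w_i|\le3D$ for all $i$, and for every $r>0$,

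$$P\big(\text{each support contains a wall with }x_a\le r\big)\le(15Dr)^p.$$

The proof is in Appendix B.

A set $H$ of walls is an *$(s,q)$-backbone* if the ends of every wall $a\notin H$ are joined by $2q$ arc-disjoint paths in $H$, each of length at most $s/\bar x_a$. The walls outside $H$ form the set $L$ of *light* walls.

**Theorem 2.** There is an absolute constant $K_0$ with the following property. Consider a soft network with at most $N^2$ walls, and let $0<\delta<1/2$. Let $H$ be an $(s,q)$-backbone with $s\ge1$ and $q\ge K_0s^2\ell^3$. Let $F$ be a locally Lipschitz function of $x_L$ with $|F|\le1$ and $|\nabla F|_x\le1/\delta$. Then

$$\operatorname{Var}F\le68\,\langle|\nabla F|_x^2\rangle+\delta.\tag{6}$$

The proof is in Appendix C.

### C. Turning walls into springs

Fix $\lambda\ge64$ and let $\chi(u)=\min\{1,(2-4|u-1|)_+\}^2$. To *observe* a wall $a$ is to record $y_a=x_a/u_a$, where the $u_a$ are independent with density proportional to

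$$u^{-1}\chi(u)\,e^{-\lambda(u-1)^2/2}.\tag{7}$$

This density can be sampled by rejection from a Gaussian. Let $P^y$ be the Gibbs law of the network in which each observed wall is replaced by a spring with

$$o_a=y_a-c_ay_a^2/\lambda,\qquad\sigma_a=y_a/\sqrt\lambda.\tag{8}$$

**Property 2.** Observe at most $N^2$ walls of a soft network in equilibrium.

(a) The average over $y$ of $\mathrm{TV}[P(\cdot\,|\,y),P^y]$ is at most $KN^2e^{-\lambda/K}$.

(b) For bounded $g$, the function $F(x)=E[g(y)\,|\,x]$ satisfies $|\nabla F|_x^2\le K\lambda\operatorname{Var}(g\,|\,x)$.

The proof is in Appendix D.

We will nest three Markov chains, and we need a notion of accuracy that survives nesting. A random map $X\mapsto X'$ is a *$\delta$-resampler* for a law $P$ if, when $X\sim P$,

$$|E f(X)g(X')-\langle f\rangle\langle g\rangle|\le\delta\qquad\text{for all }|f|,|g|\le1.$$

Changing $P$ by $\eta$ in TV increases the error by at most $6\eta$.

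**Property 3.** (a) Let $Y$ be a random observation of $X\sim P$. Suppose that, for all $|g|\le1$,

$$\operatorname{Var}E[g(Y)|X]\le\kappa\,E\operatorname{Var}[g(Y)|X]+\delta.\tag{9}$$

Let one round consist of drawing $Y$ and applying a resampler for $P(\cdot\,|\,Y)$, with average error at most $\delta'$. Then $t=\lceil(1+\kappa)\ln(1/\delta)\rceil$ rounds form a $(\sqrt{2\delta}+t\delta')$-resampler for $P$.

(b) Apply a $\delta$-resampler for $P$ to an input $X$ whose density $\varphi$ with respect to $P$ satisfies $\langle\varphi^2\rangle\le2$. Then, for $|f|,|g|\le1$,

$$|Ef(X)g(X')-Ef(X)\,\langle g\rangle|\le5\sqrt\delta.$$

The proof is in Appendix E.

### D. Annealing the constraints

The standard temperature schedule has of order $N$ steps, the square root of the number of entries. We keep the temperature fixed and anneal the conservation of mass instead. This involves only $N-1$ degrees of freedom.

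Consider a network as in Theorem 1. Let $p(x)$ be the product density in which each wall is exponential with mean $z_a$, and each spring is Gaussian with mean $z_a$ and width $\sigma_a$. The optimality condition for $z$ says that $e^{-V}$ is proportional to $p$ on flows.

Let $d_a$ be the standard deviation of $x_a$ under $p$, and let $T$ be a spanning tree that maximizes $\sum_{a\in T}d_a$. For any vector $x$, define its imbalance $W\in\mathbb R^T$ by

$$Ax+\sum_{a\in T}d_aW_aA_a=b,$$

where $A_a$ is column $a$ of $A$. Set

$$P_{(\tau)}(dx)=\frac{p(x)\,e^{-\tau|W|^2/2}}{\mathcal Z(\tau)}\,dx.\tag{10}$$

This is the Gibbs law of a soft network, with an added spring of width $d_a/\sqrt\tau$ parallel to each tree arc. Its energy at $z$ is at most $N^2$.

Let $h=1/(20\sqrt N)$ and $\tau_j=(1+h)^j\delta/N^3$, and write $P_j=P_{(\tau_j)}$. Let $J$ be the first index with $\tau_J\ge16N^5/\delta^3$. Then $J=O(\sqrt N\ell)$.

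**Property 4.** (a) We have $1-N^3\tau\le\mathcal Z(\tau)\le1$ and $\mathrm{TV}(p,P_0)\le\delta$.

(b) The density of each of $P_j$ and $P_{j+1}$ with respect to the other has second moment at most $1.02$. In particular, $\mathrm{TV}(P_j,P_{j+1})\le0.1$.

(c) A map computable in $O(N^2)$ operations sends $P_J$ to a law within TV $K\delta$ of $P$. Moreover,

$$\ln Z=-V(z)-\ln p(z)-\sum_{a\in T}\ln d_a+\frac{N-1}{2}\ln\frac{\tau_J}{2\pi}+\ln\mathcal Z(\tau_J)+O(\delta).\tag{11}$$

The proof is in Appendix F.

## III. IMPLEMENTATION

We use three known routines for a weighted graph with $N$ nodes and $n$ edges. Their operation counts do not depend on the weights.

1. *Spanners* [21]. In $O(n\ln N)$ operations, one finds $O(N\ln N)$ edges that preserve all distances within a factor $2\lceil\ln N\rceil$.
2. *Sparsifiers* [17]. Let $\Sigma$ be the Laplacian of the graph. In $\tilde O(n)$ operations, one finds a graph with $\tilde O(N)$ edges whose Laplacian, after scaling, satisfies $\Sigma/8\preceq\tilde\Sigma\preceq\Sigma/4$.
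3. *Solvers* [22]. In $\tilde O(n\ln\eta^{-1})$ operations, one constructs and applies a symmetric linear operator lying between $(1-\eta)\Sigma^{-1}$ and $(1+\eta)\Sigma^{-1}$.

Inverses act on vectors of zero sum. The last two routines can fail, but their failure probability can be reduced to any fixed power of $\delta/N$ at polylogarithmic cost.

A backbone is easy to find once the means are roughly known. Suppose that $\bar x_a/10\le\hat x_a\le10\bar x_a$ for all walls. Give wall $a$ the length $1/\hat x_a$, compute a spanner of the walls, remove it, and repeat $2q$ times. The ends of every remaining wall are joined by a short path in each removed spanner. The removed walls therefore form an $(s,q)$-backbone with $s=200\lceil\ln N\rceil$. We take $q=\lceil Ks^2\ell^3\rceil$, so that $|H|=\tilde O(N)$.

Algorithm 1 first turns the light walls into springs. It then splits off a sparse part of the springs, so that the backbone can be updated many times without touching the other entries.

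---

**Algorithm 1** *One sweep*

**Input:** A soft network, a backbone $H$, and a flow $x$. Set $\lambda=K\ell$.

**for** $O(\ell^2)$ rounds **do**

(1) Observe the light walls and replace them by the springs (8). Summing over all springs, set $\Sigma=\sum\sigma_a^2A_aA_a^T$ and $b'=b-\sum o_aA_a$. Compute a sparsifier $\tilde\Sigma$.

(2) Repeat steps (2a) and (2b) $O(\ell)$ times.

- (2a) With $v=b'-A_Hx_H$, draw $v_1\sim\mathcal N(\tilde\Sigma\Sigma^{-1}v,\ \tilde\Sigma-\tilde\Sigma\Sigma^{-1}\tilde\Sigma)$. Set $\tilde b=A_Hx_H+v_1$.
- (2b) Form the sparse network with walls $H$, supply $\tilde b$, and centered springs with Laplacian $\tilde\Sigma$. Repeat $O(|H|\ell^2)$ times: observe all its walls, and draw a new $x_H$ from the resulting network of springs.

(3) Given $x_H$, draw the values of all springs of step (1), including the light arcs.

**end for**

**Output:** The new flow. If a wall value is ever nonpositive, stop and return any admissible flow.

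---

**Property 5.** Consider a soft network with at most $N^2$ walls, at most $2N$ springs, and $\inf V\le N^2$. Let $H$ be built as above from valid estimates $\hat x$. With suitable constants, Algorithm 1 is a $\delta$-resampler for $P$ and takes $\tilde O(N^2)$ operations.

The proof is in Appendix G.

The backbone depends on the true means, which by example (3) cannot be read from $z$. Algorithm 2 learns them along the annealing path.

---

**Algorithm 2** *Preparation*

**Input:** A network and its saddle point.

**Initialize:** Draw $R=\lceil K\ell\rceil$ independent replicas from $p$.

**for** $j=1,\dots,J$ and, within each $j$, $i=1,\dots,R$ **do**

(1) For each wall, let $\hat x_a$ be the median of $x_a$ over the replicas other than $i$.

(2) Build a backbone from $\hat x$. If $i=1$, store it as $H_j$.

(3) Apply one sweep for $P_j$ to replica $i$, using this backbone.

**end for**

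**Output:** $H_1,\dots,H_J$.

---

Algorithm 2 performs $JR=\tilde O(\sqrt N)$ sweeps, and so takes $\tilde O(N^{5/2})$ operations.

## IV. APPLICATIONS

We now prove Theorem 1. In each part, $\delta$ is a sufficiently large fixed power of $\epsilon/(NM)$.

### A. Sampling transport plans

Suppose that, before an update in Algorithm 2, the replicas are independent with laws $P_{j-1}$ or $P_j$. By fact (F2) of Appendix A and Markov's inequality, each of the events $x_a<\bar x_a/10$ and $x_a>10\bar x_a$ has probability at most $0.1$ under $P_j$. By Property 4(b), each has probability at most $0.2$ for every replica. Hoeffding's inequality then shows that all medians are valid estimates, except with probability $\delta$.

The backbone is independent of replica $i$. Properties 3(b), 4(b), and 5 show that, given the other replicas and a valid backbone, the new replica $i$ is within TV $5\sqrt\delta$ of $P_j$. The joint law is thus again a product, up to an error $K\sqrt\delta$. These errors add. Hence all the $H_j$ are valid, except with probability $KJR\sqrt\delta$.

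Now fix the $H_j$ and start a fresh chain from $p$. Apply one or more sweeps at each level $j=1,\dots,J$, with $n$ sweeps in total. Let $X_i$ be the output of sweep $i$, and let $Q_i$ be its target law. By induction with Property 3(b), $X_i$ is within TV $Kn\sqrt\delta$ of $Q_i$. For $i<i'$, apply Property 3(b) to the bounded function $E[f(X_i)|X_{i'-1}]$. This gives

$$|Ef(X_i)g(X_{i'})-Q_i(f)\,Q_{i'}(g)|\le Kn\sqrt\delta\qquad(|f|,|g|\le1).\tag{12}$$

Use one sweep at each level below $J$ and $M$ sweeps at level $J$. Applying the map of Property 4(c) to the last $M$ outputs proves Theorem 1(a).

### B. The mean plan

Inequality (12) also controls non-negative observables with mean 1 and second moment at most 2. Truncate them at a level $\Lambda_1$. This changes their means by at most $2/\Lambda_1$, and it affects one of the $n$ values with probability $O(n/\Lambda_1^2+n^2\sqrt\delta)$. The truncated values have covariances $O(\Lambda_1^2n\sqrt\delta)$. With $\Lambda_1=K(n/\epsilon)^2$ and $\delta$ small, Chebyshev's inequality therefore applies as it would to independent samples.

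By (F2), $G(k,l)/\langle G(k,l)\rangle$ is such an observable. An average of $K/\epsilon^2$ plans thus has relative error at most $\epsilon$ in any given entry, with probability at least $0.9$. The entrywise median of $K\ln N$ independent runs proves Theorem 1(b).

### C. The free energy

The ratio $\mathcal Z(\tau_{j+1})/\mathcal Z(\tau_j)$ is the average of $e^{-h\tau_j|W|^2/2}$ under $P_j$. By Property 4(b), this observable has second moment at most $1.02$ after division by its mean.

For $1\le j<J$, estimate the ratio from $\lceil KJ/\epsilon^2\rceil$ sweeps, and let $\epsilon_j$ be the relative error. By the preceding subsection, with probability at least $0.9$,

$$\Big|\sum_j\epsilon_j\Big|\le\frac\epsilon4,\qquad\sum_j\epsilon_j^2\le\frac{\epsilon^2}4.$$

Since $|\ln(1+t)-t|\le t^2$ for $|t|\le1/2$, we obtain $\ln[\mathcal Z(\tau_J)/\mathcal Z(\tau_1)]$ within $\epsilon/2$. Property 4(a) gives $\ln\mathcal Z(\tau_1)=O(\delta)$, and Eq. (11) then gives $\ln Z$.

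The number of sweeps is $O(J^2/\epsilon^2)=\tilde O(N/\epsilon^2)$, which proves Theorem 1(c). For a balanced problem with constant cost, the result is the volume of the transportation polytope, for arbitrary positive margins.

## V. DISCUSSION

Koehl, Delarue, and Orland report an observed cost of order $N^2$ for their mean-field computation [3]. Theorem 1 shows that, after preparation, a plan drawn from the exact ensemble has a proved cost of the same order, up to logarithms. When $N_1$ and $N_2$ are comparable, no smaller exponent is possible, since a plan has $N_1N_2$ entries. Both ingredients of their approach remain useful here. The saddle point supplies the initial product law, and quadratic mass penalties supply the path from that law to the exact ensemble.

The result has several limitations. The first plan costs $\tilde O(N^{5/2})$ operations, in addition to the computation of $z$, and we have not been able to reduce this to $\tilde O(N^2)$. Successive plans are nearly independent in the sense stated in Theorem 1(a); we do not claim that their joint law is close to a product in total variation. We count operations on real numbers and do not analyze rounding errors. Finally, the powers of the logarithm are large, and we have not tested the algorithms numerically.

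## APPENDIX A: KNOWN FACTS ON LOG-CONCAVE LAWS

**(F1)** Marginals of log-concave functions are log-concave [23]. If a log-concave density in dimension $d$ is proportional to $e^{-V}$, then $\langle V\rangle\le\inf V+d$, and its value at the mean is at least $e^{-d}$ times its supremum [24].

**(F2)** Let $X>0$ have mean $m$ and a log-concave survival function, as is the case if its density is log-concave. Then $\Pr(X\le t)\le t/m$, and $\Pr(X>t)\le2^{-t/(2m)}$ for $t\ge2m$. The sequence $EX^j/j!$, $j\ge0$, is log-concave [25]. In particular, $EX^2\le2m^2$.

**(F3)** Let $\nu$ be a probability law that is the product of $e^{-\lambda|u|^2/2}$ and a log-concave measure. Then $\operatorname{Var}_\nu F\le\lambda^{-1}\int|\nabla F|^2d\nu$ [23]. If $S_r$ is the $r$-neighborhood of a set $S$ and $\Phi$ is the normal distribution function, then $\Phi^{-1}(\nu(S_r))\ge\Phi^{-1}(\nu(S))+r\sqrt\lambda$ [26].

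**(F4)** Every log-concave density on the positive orthant of $\mathbb R^n$ satisfies $\operatorname{Var}F\le16n\langle|\nabla F|_x^2\rangle$.

Fact (F4) is a standard consequence of cross-ratio isoperimetry [27]. For a partition of the support into $S_1,S_2,S_3$, that theorem gives $\nu(S_3)\ge d(S_1,S_2)\nu(S_1)\nu(S_2)$, where $d$ is the cross-ratio distance. Unbounded supports are handled by truncation. In the orthant, $d(x,x')\ge\max_a|\ln(x_a/x'_a)|$, so the Cheeger constant for the latter metric is at least $1/2$. Cheeger's inequality gives $\operatorname{Var}F\le16\langle(\sum_ax_a|\partial_aF|)^2\rangle$, and the Cauchy-Schwarz inequality gives (F4).

## APPENDIX B: PROOF OF PROPERTY 1: DISJOINT CYCLES

Orient each $w_i$ so that $\gamma_i=c\cdot w_i\ge0$. As all costs are positive, $w_i$ has at least one entry $+1$. Define

$$u_i=\min_{w_{i,a}=1}x_a,\qquad u_i'=\min_{w_{i,a}=-1}x_a,\qquad g_i=\int_0^{u_i+u_i'}e^{-\gamma_it}\,dt.$$

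If there is no entry $-1$, then $u_i'=\infty$ and $g_i=1/\gamma_i$ is finite.

Consider the cosets of the span of $w_1,\dots,w_p$. The functions $g_i$ are concave and constant on cosets. The function $\tilde V=V-\sum_i\gamma_iu_i$ is convex and constant on cosets. Given the coset, the $u_i$ are independent, with densities $e^{-\gamma_it}/g_i$ on intervals of length $u_i+u_i'$. These densities are at most $1/g_i$. The probability to be bounded is therefore at most

$$(2r)^p\langle\Gamma^{-p}\rangle,\qquad\Gamma=\Big(\prod_ig_i\Big)^{1/p}.\tag{B1}$$

The law of the coset has the form $\Gamma^p\nu$, where $\nu$ has density proportional to $e^{-\tilde V}$ on a convex set. The geometric mean $\Gamma$ is concave, so $t\mapsto\nu(\Gamma>t)$ is log-concave by (F1). This function is at most $t^{-p}$. Being log-concave and finite for $t>0$, it is bounded near 0, so $\nu$ is finite.

By (F2), the sequence $M_j=\int\Gamma^jd\nu/j!$ is log-concave. Hence $M_0/M_p\le(M_p/M_{p+1})^p$, which reads

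$$\langle\Gamma^{-p}\rangle\le\frac{(p+1)^p}{p!}\,\langle\Gamma\rangle^{-p}\le\Big(\frac e{\langle\Gamma\rangle}\Big)^p.\tag{B2}$$

It remains to bound $\langle\Gamma\rangle$ from below. Given the coset, the probability that $u_i>t$ is at most $e^{-\gamma_it}$, and it vanishes beyond the end of the interval. The conditional mean of $u_i$ is thus at most $g_i$. By (F2) and a union bound, $P(u_i\le t)\le Dt$. Jensen's inequality now gives

$$\langle\ln g_i\rangle\ge\langle\ln u_i\rangle\ge-1-\ln D.\tag{B3}$$

Therefore $\langle\Gamma\rangle\ge1/(eD)$, and (B1) is at most $(2e^2Dr)^p\le(15Dr)^p$. Finally, $\gamma_ig_i\le1$, so (B3) also gives $\gamma_i\le eD\le3D$. ∎

## APPENDIX C: PROOF OF THEOREM 2: THE POINCARÉ INEQUALITY

We may assume that $L$ is nonempty, so that $q\le N^2$. Measure each light coordinate in units of its mean, which leaves $|\nabla F|_x$ unchanged. Let

$$\mathcal B=[\theta,\Lambda]^L,\qquad\theta=\frac{\delta}{16N^2},\qquad\Lambda=K\ell.$$

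By (F2), $P(x_L\notin\mathcal B)\le\delta/8$.

### 1. Decomposition into nearly exponential lines

Fix a light wall $a$, and in this subsection measure all arcs in units of $\bar x_a$. We construct auxiliary data $\omega$ that determine all the other light coordinates. For most $\omega$, the conditional density of $x_a$ on $(0,\Lambda]$ will be proportional to

$$e^{-\psi(t)}\Theta(t),\qquad0\le\psi''\le\frac1{4\Lambda^2},\qquad\frac12\le\Theta\le1.\tag{C1}$$

For $1\le j\le2q$, let $v_j$ be the unit circulation that passes through $a$ and returns along its $j$th backbone path. Put $\gamma_j=c\cdot v_j$ and $r=1/(480s)$. For $i\ne j$, the support of $v_i-v_j$ has length at most $2s$. Property 1 gives $|\gamma_i-\gamma_j|\le6s$.

The $q$ circulations $v_{2i-1}-v_{2i}$ have disjoint supports. By Property 1, the probability that at least half of them contain a wall with value at most $r$ is at most $2^q16^{-q/2}=2^{-q}$. Outside this event, at least $q$ paths have all their values above $r$.

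Condition on the coset of the span of the $v_j$, and write $x=x^0+\sum_jt_jv_j$. The walls of path $j$ confine $t_j$ to an interval $I_j$. The only other restriction is $x_a=x_a^0+\sum_jt_j>0$. Subject to these restrictions, the density is proportional to $\exp(-\sum_j\gamma_jt_j)$.

Put $\sigma=2\Lambda/\sqrt q$ and $\eta_j=t_j+\sigma\xi_j$, with independent standard Gaussian variables $\xi_j$. Let

$$\mathcal J=\{j:[\eta_j-r/2,\eta_j+r/2]\subset I_j\}.$$

The data $\omega$ consist of the coset, all the $\eta_j$, and the $t_j$ for $j\notin\mathcal J$. Let $t^*$ be the value that $x_a$ takes when $t_j=\eta_j$ for all $j\in\mathcal J$. Call $\omega$ *good* if

$$|\mathcal J|\ge q\quad\text{and}\quad|t^*|\le\Lambda+|\mathcal J|r/16.$$

Both conditions hold if at least $q$ paths have all values above $r$, if $x_a\le\Lambda$, and if $|\sigma\xi_j|\le r/16$ for all $j$. Hence

$$\Pr(\omega\text{ not good},\ x_a\le\Lambda)\le\varepsilon_0:=2^{-q}+4q\,e^{-r^2/(512\sigma^2)}.\tag{C2}$$

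Since $r^2/\sigma^2\ge K_0\ell/K$, we can make $\varepsilon_0$ smaller than any prescribed power of $\delta/N$ by increasing $K_0$.

Fix a good $\omega$. The variables $t_j$, $j\in\mathcal J$, are distributed as independent Gaussians $\mathcal N(\eta_j-\sigma^2\gamma_j,\sigma^2)$ conditioned on $t_j\in I_j$ and $x_a>0$. The density of $x_a$ is thus proportional to $e^{-\psi}\Theta$, where $\psi$ is quadratic and

$$\psi''=\frac1{|\mathcal J|\sigma^2}\le\frac1{4\Lambda^2}.$$

Here $\Theta(t)$ is the probability that all $t_j$ lie in $I_j$ when the Gaussians are conditioned only on $x_a=t$.

Under that conditioning, $t_j$ is Gaussian with variance at most $\sigma^2$ and mean

$$\eta_j-\sigma^2(\gamma_j-\bar\gamma)+\frac{t-t^*}{|\mathcal J|},$$

where $\bar\gamma$ is the average of the $\gamma_j$ over $\mathcal J$. For $0\le t\le\Lambda$ and large $K_0$, this mean differs from $\eta_j$ by at most

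$$6s\sigma^2+2\Lambda/q+r/16\le r/4.$$

Therefore $\Theta(t)\ge1-4qe^{-r^2/(32\sigma^2)}\ge1/2$, which proves (C1).

### 2. A Hardy inequality

Let $g\in H^1_0(\theta,\Lambda)$ and put $f=ge^{-\psi/2}$. Integration by parts and Hardy's inequality $\int f'^2\ge\frac14\int f^2/t^2$ give

$$\int g'^2e^{-\psi}=\int\Big[f'^2+\Big(\frac{\psi'^2}4-\frac{\psi''}2\Big)f^2\Big]\ge\frac18\int\frac{g^2}{t^2}e^{-\psi}.$$

Including the factor $\Theta$ costs at most a factor of 2.

Let $\mu$ be the law of $x_L$ conditioned on $\mathcal B$. Let $g\in H^1(\mathcal B)$ be bounded and vanish on the two faces normal to coordinate $a$. Apply the last inequality for each good $\omega$, and use (C2) for the rest. We obtain

$$\int\frac{g^2}{x_a^2}\,d\mu\le16\int(\partial_ag)^2d\mu+\frac{2\varepsilon_0\|g\|_\infty^2}{\theta^2}.\tag{C3}$$

### 3. Combining the coordinates

Write $\mu\propto e^{-\Psi}$. The function $\Psi$ is convex by (F1). It is smooth on the closed box because the network is soft: up to the factor $e^{-c_L\cdot x_L}$, the density is a nondegenerate Gaussian convolution evaluated at an affine function of $x_L$.

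Let $\mathcal L=\Delta-\nabla\Psi\cdot\nabla$ with Neumann boundary conditions. We use three standard consequences of convexity.

- The spectral gap of $-\mathcal L$ is at least $\zeta=(N\Lambda)^{-2}$, since the diameter of the box is at most $N\Lambda$ [28].
- The semigroup $e^{t\mathcal L}$ does not increase Lipschitz constants. Indeed, two reflected diffusions driven by the same noise do not move apart when the domain and the potential are convex [29].
- For $u$ in the domain of $\mathcal L$,

$$\int(\mathcal Lu)^2d\mu=\int\big[\|\nabla^2u\|_{\rm HS}^2+\nabla u\cdot\nabla^2\Psi\,\nabla u\big]d\mu\ge\sum_a\int(\partial_a^2u)^2d\mu.\tag{C4}$$

The last statement is Bochner's identity. For finite cosine sums, it follows by integration by parts, with no boundary terms because the faces are flat. Such sums are dense, in the $H^2$ norm, in the domain of $\mathcal L$.

Let $v=\operatorname{Var}_\mu F$ and $u=(\zeta-\mathcal L)^{-1}(F-\int Fd\mu)$. The spectral theorem and the Lipschitz bound give

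$$\int\nabla F\cdot\nabla u\,d\mu\ge\frac v2,\qquad\int(\mathcal Lu)^2d\mu\le v,\qquad|\nabla u|\le\frac1{\zeta\theta\delta}.$$

By the Neumann condition, $\partial_au$ vanishes on the faces normal to $a$. Apply (C3) to $g=\partial_au$, sum over $a$, and use (C4). For large $K_0$,

$$\sum_a\int\frac{(\partial_au)^2}{x_a^2}\,d\mu\le16v+\frac{2N^2\varepsilon_0}{\zeta^2\theta^4\delta^2}\le16v+\frac\delta2.$$

The Cauchy-Schwarz inequality now gives

$$\frac{v^2}4\le\Big(16v+\frac\delta2\Big)\int|\nabla F|_x^2\,d\mu.$$

Thus either $v\le\delta/2$ or $v\le68\int|\nabla F|_x^2d\mu$. Finally,

$$\operatorname{Var}F\le P(x_L\in\mathcal B)\,v+4P(x_L\notin\mathcal B),$$

and (6) follows. ∎

## APPENDIX D: PROOF OF PROPERTY 2: OBSERVING WALLS

By a change of variables in (7), the density of $y_a$ given $x_a$ is

$$\text{const}\times y_a^{-1}\,\chi(x_a/y_a)\,e^{-\lambda(x_a/y_a-1)^2/2},\tag{D1}$$

where the constant does not depend on $x_a$. Completing the square shows that $P(\cdot\,|\,y)$ is proportional to $P^y\prod_a\chi(x_a/y_a)$.

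(a) Let $D=\max_a|x_a/y_a-1|$, the maximum being over observed walls. In the joint law, the ratios $x_a/y_a$ have density (7). Hence $\Pr(D>1/8)\le KN^2e^{-\lambda/128}$. By Markov's inequality, $P(D\le1/8\,|\,y)\ge1/2$ except on a set of $y$ with at most twice that probability.

Fix $y$ outside this set. Since $\prod_a\chi=1$ when $D\le1/4$,

$$P^y(D\le1/4)\le2P^y(D\le1/8).\tag{D2}$$

Under $P^y$, the vector of ratios satisfies (F3). Writing $P^y(D\le1/8)=\Phi(t)$, we get

$$P^y(D\le1/4)\ge\Phi(t+\sqrt\lambda/8).$$

For $t\le-1$, one has $\Phi(t+1)>3\Phi(t)$, which would contradict (D2). Hence $t>-1$, and

$$\mathrm{TV}[P(\cdot\,|\,y),P^y]\le P^y(D>1/4)\le\Phi(1-\sqrt\lambda/8).$$

Averaging over $y$ proves (a).

(b) Differentiating (D1) gives $x_a\partial_aF=E[gS_a\,|\,x]$, with

$$S_a=u_a\big[\chi'(u_a)/\chi(u_a)-\lambda(u_a-1)\big].$$

Given $x$, the $S_a$ are independent and centered. Their variance is at most $K\lambda$, because $\chi'^2/\chi\le64$ and $E(u_a-1)^2\le K/\lambda$. Bessel's inequality proves (b). ∎

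## APPENDIX E: PROOF OF PROPERTY 3: NESTED RESAMPLING

(a) Let $\mathcal Rf=E[E[f(X)|Y]\,|\,X]$ be the ideal round. It is a self-adjoint Markov operator on $L^2(P)$. For $|f|\le1$, apply (9) to $g=E[f|Y]$. We have $E\operatorname{Var}(g|X)=\operatorname{Var}g-\operatorname{Var}\mathcal Rf$ and $\operatorname{Var}g\le\operatorname{Var}f$. Therefore

$$\operatorname{Var}\mathcal Rf\le\frac{\kappa\operatorname{Var}f+\delta}{1+\kappa}.$$

Iterating gives $\operatorname{Var}\mathcal R^tf\le2\delta$. Thus $\mathcal R^t$ is a $\sqrt{2\delta}$-resampler.

Let $\tilde{\mathcal R}$ be the implemented round. Conditioning on $Y$ shows that $|\langle f\,(\tilde{\mathcal R}-\mathcal R)g\rangle|\le\delta'$ whenever $|f|,|g|\le1$. Now use

$$\tilde{\mathcal R}^t-\mathcal R^t=\sum_{i=0}^{t-1}\mathcal R^i(\tilde{\mathcal R}-\mathcal R)\tilde{\mathcal R}^{t-1-i}.$$

In each term, move $\mathcal R^i$ onto $f$ by self-adjointness. Both test functions remain bounded by 1, so each term contributes at most $\delta'$.

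(b) The part of $\varphi$ where $\varphi\le\delta^{-1/2}$ contributes at most $\sqrt\delta$, by the definition of a resampler. The remaining part has mass at most $2\sqrt\delta$, and contributes at most $4\sqrt\delta$. ∎

## APPENDIX F: PROOF OF PROPERTY 4: THE ANNEALING PATH

Under $p$, the imbalance $W$ has mean zero and a log-concave density $\rho$ on $\mathbb R^{N-1}$.

(a) For $a\in T$, the quantity $d_aW_a$ is a signed sum of $x_{a'}-z_{a'}$ over the arcs that cross the cut defined by removing $a$ from $T$. These arcs have $d_{a'}\le d_a$, by maximality of $T$. There are at most $2N^2$ arcs, so $E_p|W|^2\le2N^3$. Both claims follow from

$$\mathrm{TV}(p,P_{(\tau)})\le1-\mathcal Z(\tau)\le\frac\tau2E_p|W|^2.$$

(b) Apply (F1) first to the potential $\tau|w|^2/2-\ln\rho(w)$ and then to $\rho$. Under $P_{(\tau)}$,

$$\frac\tau2\langle|W|^2\rangle\le N+\langle\ln\rho(W)\rangle-\ln\rho(0)\le2N.\tag{F.1}$$

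By (F3),

$$(\ln\mathcal Z)''(\tau)=\operatorname{Var}(|W|^2/2)\le\langle|W|^2\rangle/\tau\le4N/\tau^2.$$

With $\tau=\tau_j$, the two second moments are

$$\frac{\mathcal Z(\tau-h\tau)\,\mathcal Z(\tau+h\tau)}{\mathcal Z(\tau)^2}\quad\text{and}\quad\frac{\mathcal Z(\tau)\,\mathcal Z(\tau+2h\tau)}{\mathcal Z(\tau+h\tau)^2}.$$

Each is at most $\exp[4Nh^2/(1-h)^2]\le1.02$.

(c) Let $p^w$ be the law $p$ conditioned on $W=w$. Then $p^0=P$, and $P_J$ is a mixture of the $p^w$. Let $z^w$ be obtained from $z$ by subtracting $d_aw_a$ on each tree arc, so that $W(z^w)=w$. The function $V_0=-\ln(p/\sup p)$ is convex and non-negative. If $\|w\|_\infty\le1/2$, then $z^w$ is positive on walls and $V_0(z^w)\le2N^2$.

Put $t=\delta/N^2$. Suppose that one of $w,w'$ is zero and that the other has sup norm at most $t/2$. Define

$$\Xi(x)=(1-t)x+t\,z^{[w'-(1-t)w]/t}.$$

This map sends the fiber $W=w$ into the fiber $W=w'$ and preserves positivity. It increases $V_0$ by at most $2\delta$, and its Jacobian is at least $(1-t)^{2N^2}\ge e^{-4\delta}$.

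It follows that the image of $p^w$ has density at most $e^{6\delta}\rho(w')/\rho(w)$ with respect to $p^{w'}$. This bound must be at least 1. Using it in both directions gives

$$|\ln\rho(w)-\ln\rho(w')|\le6\delta,\qquad\mathrm{TV}(\Xi_*p^w,p^{w'})\le12\delta.\tag{F.2}$$

By Eq. (F.1) and Markov's inequality, $P_J(|W|>t/2)\le\delta$. The required map is $\Xi$ with $w=W(x)$ and $w'=0$ when $|W|\le t/2$, and the constant $z$ otherwise.

The ball $|w|\le t/2$ carries all but a fraction $\delta$ of the integral $\mathcal Z(\tau_J)=\int\rho(w)e^{-\tau_J|w|^2/2}dw$. The same holds for the Gaussian integral without $\rho$. By Eq. (F.2),

$$\mathcal Z(\tau_J)=e^{O(\delta)}\rho(0)\,(2\pi/\tau_J)^{(N-1)/2}.$$

The integral of $p$ over flows is $\rho(0)/\prod_{a\in T}d_a$. On flows, $e^{-V}=e^{-V(z)}p/p(z)$. These identities give Eq. (11). ∎

The same map allows an approximate saddle point. Approximate dual potentials with positive reduced costs define a vector $z$ that is the exact saddle point for the supply $Az$. If $\|Az-b\|_1\le(t/2)\min_ad_a$, then Eq. (F.2) transfers samples and partition functions from that supply to $b$, with error $O(\delta)$.

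## APPENDIX G: PROOF OF PROPERTY 5: ACCURACY AND COST OF A SWEEP

Decreasing $\delta$ if necessary, assume that $\delta\le1/(KN)$. We analyze the three loops from the inside out, first with exact Gaussian draws.

### 1. The inner loop

The sparse network is soft, since the sparsifier is connected. Fact (F4) and Property 2(b) give (9) for $x_H$, with $\kappa=K|H|\lambda$ and no additive error.

When all walls are observed, $P^y$ is Gaussian. By Property 2(a), a draw from it is a resampler for the conditional law, with average error $KN^2e^{-\lambda/K}$. Property 3(a) then shows that step (2b) is a resampler for $x_H$ in the sparse network. Its error can be made any fixed power of $\delta$ by increasing the constants.

### 2. The middle loop

Let $\varphi_\Sigma$ be the centered Gaussian density with covariance $\Sigma$. In the network formed in step (1), the marginal density of $x_H$ on the orthant is proportional to

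$$e^{-c_H\cdot x_H}\,\varphi_\Sigma(b'-A_Hx_H).$$

Step (2a) splits a Gaussian vector into two independent summands, conditionally on their sum. It produces the joint density

$$e^{-c_H\cdot x_H}\,\varphi_{\tilde\Sigma}(\tilde b-A_Hx_H)\,\varphi_{\Sigma-\tilde\Sigma}(b'-\tilde b),$$

up to normalization. Given $\tilde b$, the law of $x_H$ is exactly its law in the sparse network.

Choose coordinates in which $\Sigma=I$ and $\tilde\Sigma$ is diagonal, with entries $\vartheta_i\in[1/8,1/4]$. Given $v=b'-A_Hx_H$, the coordinates of $b'-\tilde b$ are independent Gaussians with means $(1-\vartheta_i)v_i$ and variances $\vartheta_i(1-\vartheta_i)$. Their scores with respect to $v_i$ have variances $(1-\vartheta_i)/\vartheta_i\le7$. Bessel's inequality gives

$$|\nabla_vE[g(\tilde b)\,|\,v]|^2\le7\operatorname{Var}(g\,|\,v).$$

The law of $v$ is $e^{-|v|^2/2}$ times a log-concave measure. Fact (F3) therefore gives (9) with $\kappa=7$.

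By Property 3(a), step (2) is a resampler for the marginal of $x_H$. Step (3) draws the remaining coordinates from their conditional law. The two steps together form a resampler for $P^y$, again with error any fixed power of $\delta$.

### 3. The outer loop

For $|g|\le1$, the function $F=E[g(y_L)\,|\,x]$ depends only on $x_L$. By Property 2(b), it satisfies $|\nabla F|_x\le\sqrt{K\lambda}$. Theorem 2, with $\delta^2/8$ in place of $\delta$, applies to it. Together with Property 2(b), this gives (9) with $\kappa=K\lambda$ and additive error $\delta^2/8$.

Property 2(a) lets us use the resampler for $P^y$ in place of one for $P(\cdot\,|\,y)$. By Property 3(a), $O(\ell^2)$ rounds have error at most $3\delta/4$.

### 4. The Gaussian draws

Let $B$ have columns $\sigma_aA_a$, so that $\Sigma=BB^T$. In steps (2b) and (3), we need a standard Gaussian vector $\xi$ conditioned on an equation $B\xi=v$, for the relevant set of springs. It is given by

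$$\xi=\xi_0+B^T\Sigma^{-1}(v-B\xi_0),$$

with $\xi_0$ standard Gaussian.

Replace $\Sigma^{-1}$ by a solver of accuracy $\eta$, and route the remaining imbalance along a spanning tree of maximal widths. As in Appendix F, this routing enlarges standardized errors by at most a factor $N^K$. The output is an affine function of $\xi_0$ with values in the correct affine space. Its constant and linear parts differ from the exact ones by at most $N^K\eta(1+\|v\|_{\Sigma^{-1}})$. The exact law has identity covariance on that space, so the TV error satisfies a bound of the same form.

For step (2a), write $\tilde\Sigma=\tilde B\tilde B^T$ in the same way, and use

$$v_1=\tilde\Sigma\Sigma^{-1}v+\tilde B\,(I-\tilde B^T\Sigma^{-1}\tilde B)^{1/2}\xi_0.$$

Since $\|\tilde B^T\Sigma^{-1}\tilde B\|\le1/4$, a Taylor polynomial of degree $O(\ln\eta^{-1})$ approximates the square root within $\eta$. The exact covariance lies between $\Sigma/16$ and $\Sigma$. Using the solver for $\Sigma^{-1}$ therefore gives the same TV bound.

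It remains to bound $\|v\|_{\Sigma^{-1}}^2$, which is at most twice the energy in the network concerned. By Appendix E, errors need only be evaluated in equilibrium. In the input network, (F1) gives $\langle V\rangle\le KN^2$. An observed wall has the standardized value

$$\sqrt\lambda\,(u_a-1)+c_ay_a/\sqrt\lambda,\qquad y_a\le2x_a.$$

In step (2a), we have $\|v_1\|_{\tilde\Sigma^{-1}}\le\|v\|_{\Sigma^{-1}}+|\xi_0|$. By Markov's inequality, all these energies are bounded by a fixed power of $1/\delta$, except with a probability that is any prescribed power of $\delta$. Hence $\ln\eta^{-1}=O(\ell)$ suffices to keep the total numerical error below $\delta/4$, including failures of the graph routines.

Steps (1), (2a), and (3) each cost $\tilde O(N^2)$ operations and are performed a polylogarithmic number of times. The update inside step (2b) costs $\tilde O(N)$ operations and is performed $\tilde O(N)$ times. The total is $\tilde O(N^2)$. ∎

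---

[1] G. Peyré and M. Cuturi, Found. Trends Mach. Learn. **11**, 355 (2019).

[2] P. Koehl, M. Delarue, and H. Orland, Phys. Rev. Lett. **123**, 040603 (2019).

[3] P. Koehl, M. Delarue, and H. Orland, Phys. Rev. E **103**, 012113 (2021).

[4] A. Barvinok and J. A. Hartigan, Adv. Appl. Math. **45**, 252 (2010).

[5] A. Barvinok and M. Rudelson, A quick estimate for the volume of a polyhedron, Isr. J. Math. (2024).

[6] H. Lyu and S. Mukherjee, arXiv:2407.14942.

[7] R. Kannan and H. Narayanan, Math. Oper. Res. **37**, 1 (2012).

[8] Y. Chen and Y. Kook, arXiv:2608.28566.

[9] Y. T. Lee and S. S. Vempala, Convergence rate of Riemannian Hamiltonian Monte Carlo and faster polytope volume computation, in *Proceedings of STOC* (2018).

[10] K. Gatmiry, J. Kelner, and S. S. Vempala, arXiv:2303.00480.

[11] A. Gu, B. Shi, K. Tian, and H. Yang, Polytope sampling at the speed of isoperimetry, arXiv:2610.23775.

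[12] Y. T. Lee, R. Shen, and K. Tian, Structured logconcave sampling with a restricted Gaussian oracle, in *Proceedings of COLT* (2021).

[13] S. Gopi, Y. T. Lee, D. Liu, R. Shen, and K. Tian, arXiv:2302.06085.

[14] Y. T. Lee and A. Sidford, Path finding methods for linear programming, in *Proceedings of FOCS* (2014).

[15] J. van den Brand *et al.*, Bipartite matching in nearly-linear time on moderately dense graphs, in *Proceedings of FOCS* (2020).

[16] B. Klartag, Concentration of measures supported on the cube, Isr. J. Math. **203**, 59 (2014).

[17] I. Koutis and S. C. Xu, Simple parallel and distributed algorithms for spectral graph sparsification, ACM Trans. Parallel Comput. **3**, 14 (2016).

[18] B. Cousins and S. Vempala, SIAM J. Comput. **47**, 1237 (2018).

[19] J. Goodman and J. Weare, Commun. Appl. Math. Comput. Sci. **5**, 65 (2010).

[20] L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, and S. Sachdeva, Maximum flow and minimum-cost flow in almost-linear time, in *Proceedings of FOCS* (2022).

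[21] S. Baswana and S. Sen, Random Struct. Algorithms **30**, 532 (2007).

[22] R. Kyng and S. Sachdeva, Approximate Gaussian elimination for Laplacians, in *Proceedings of FOCS* (2016).

[23] H. J. Brascamp and E. H. Lieb, J. Funct. Anal. **22**, 366 (1976).

[24] M. Fradelizi, Arch. Math. **69**, 515 (1997).

[25] R. E. Barlow and F. Proschan, *Mathematical Theory of Reliability* (Wiley, New York, 1965), Chap. 2.

[26] D. Bakry and M. Ledoux, Invent. Math. **123**, 259 (1996).

[27] L. Lovász and S. Vempala, Random Struct. Algorithms **30**, 307 (2007).

[28] V. Ferone, C. Nitsch, and C. Trombetti, A remark on optimal weighted Poincaré inequalities for convex domains, Rend. Lincei Mat. Appl. **23**, 467 (2012).

[29] H. Tanaka, Hiroshima Math. J. **9**, 163 (1979).
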